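\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\WM}{Whittle--Mat\'ern}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Kriging with the wrong intrinsic Whittle--Mat\'ern model]{Kriging with the wrong intrinsic Whittle--Mat\'ern model on arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An intrinsic \WM{} field on $\R^d$ has a short-range exponent $a$ and a long-range exponent $b$. We ask how wrong they can be if ordinary kriging from exact observations is to stay within a constant factor of the optimal mean squared error, for every finite design and every prediction site. Let the true exponents be $a_0>0$ and $0<b_0<2$. In every dimension it suffices that $b\le b_0\le 2b$ and that either $a_0=a$, or $a<a_0\le 2a$ and $a_0<2$. For $d\ge3$ these conditions are also necessary. For $d=2$ the only possible exceptions arise when a working exponent below one exceeds the true one. We show that such exceptions occur, but do not determine their full range. On the line, when $a$ is correct, $b=1$ is the only choice that works for all $b_0\in(0,2)$. Sufficiency rests on a sharp inequality for the error of kriging with a transformed variogram, which holds on any index set.
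\end{abstract}

\maketitle

\section{Introduction}

Kriging is almost always carried out with an incorrect variogram. Dense local data are informative about its behavior near the origin, but say little about its growth at large distances. That growth matters when one predicts across a wide gap or beyond the sampled region.

\citet{BBEH} separate the two features with the intrinsic \WM{} fields, which solve
\[
(-\Delta)^{\beta/2}(\kappa^2-\Delta)^{\alpha/2}(\tau u)=\mathcal W\quad\text{on }\R^d
\]
for Gaussian white noise $\mathcal W$. Small and large scales are governed by the exponents
\begin{equation}\label{eq:ab}
a=2(\alpha+\beta)-d\qquad\text{and}\qquad b=2\beta-d,
\end{equation}
respectively. Their Proposition~4.1 shows that, for a fixed design and $0<b<2$, the predictor at distance $L$ typically differs from an estimated overall level by a term of order $L^{b-1}$. Different exponents thus give very different predictors. We ask what a wrong choice costs. \emph{For which working and true exponents is the mean squared error within a constant factor of the optimum, wherever the observations and the target lie?}

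Existing results do not settle this. A bound of this kind holds if the ratio of the two spectral densities is bounded above and below \citep{Cleveland}, which here forces both exponents to be correct. On compact domains, the corresponding equivalence of norms is also necessary if arbitrary linear functionals may be observed and predicted \citep[Proposition~3.5]{KB}; see \citet{Stein} for the underlying theory of asymptotic optimality. For point data and a wrong Mat\'ern smoothness, the bounds of \citet{TW} have the rate of the working model if it is too rough. If it is too smooth, they contain a power of the mesh ratio, as in \citet{NWW}. Superconvergence theory \citep{Schaback,KSW,Wenzel} gives up to twice the standard rate in the fill distance, for functions that satisfy extra smoothness and boundary conditions. Such rates do not compare two predictors at a given site of an irregular design. The closest estimates we know that need no geometric assumptions are those of \citet{MM} for polyharmonic equations, which correspond to $\alpha=0$ and integer $\beta$.

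In this paper we answer the question for $d\ge3$, for exact observations and a true variogram that grows like a power. The long-range exponent may be underestimated by a factor of at most two. The same holds for the short-range exponent if its true value is below two; otherwise it must be exactly right. Neither exponent may be overestimated. These conditions remain sufficient for $d\le2$, where we show that some overestimation is also tolerated. The main tool is an elementary inequality that bounds the actual error of kriging by a function of the reported kriging variance.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:ineq} states the inequality. Section~\ref{sec:main} contains the classification, the results for the line and the plane, and versions for proper fields and noisy data. Section~\ref{sec:disc} discusses what remains open. The proofs are in six appendices.

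\section{Intrinsic Whittle--Mat\'ern fields and kriging}\label{sec:model}

We first recall the model and then define the loss to be studied.

\subsection{Variogram}
Let $\kappa,\tau>0$, $0\le\beta<d/2+1$ and $\alpha>d/2-\beta$, so that $a>0$ and $-d\le b<2$ in \eqref{eq:ab}. The variogram $\gamma(x)=\operatorname{Var}\{u(s+x)-u(s)\}$ is
\begin{equation}\label{eq:vario}
\gamma(x)=2\int_{\R^d}(1-\cos\omega^\top x)f(\omega)\dd\omega,\qquad
f(\omega)=\frac{(2\pi)^{-d}\tau^{-2}}{|\omega|^{2\beta}(\kappa^2+|\omega|^2)^{\alpha}};
\end{equation}
see \citet[Proposition~2.6]{BBEH}. We write $\gamma(h)$ for its value at $|x|=h$, and $\gamma(s,t)=\gamma(s-t)$. The case $\beta=0$ is the proper Mat\'ern model with smoothness $a/2$. The case $\alpha=0$ is the fractional model, in which $a=b$ and $\gamma(h)\propto h^b$.

\subsection{Worst-case loss}
A \emph{design} consists of a target $s_0$ and observation sites $s_1,\dots,s_k$, all distinct, with $k\ge1$. Put $r=\min_{j\ge1}|s_j-s_0|$. A \emph{contrast} is a measure $\mu=\sum_j\mu_j\delta_{s_j}$ with $\sum_j\mu_j=0$. For a symmetric kernel $G$ let
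\[
\cE_G(\mu)=-\frac12\sum_{i,j}\mu_i\mu_jG(s_i,s_j).
\]
For a variogram $\gamma$ this is the variance of $\sum_j\mu_ju(s_j)$. In the model \eqref{eq:vario} it equals $\int|\hat\mu|^2f$, where $\hat\mu(\omega)=\sum_j\mu_je^{-\mathrm i\omega^\top s_j}$.

The \emph{kriging contrast} of $\gamma$ minimizes $\cE_\gamma(\mu)$ subject to $\mu_0=1$. The numbers $w_j=-\mu_j$, $j\ge1$, are the ordinary kriging weights, and the minimum $\sigma^2$ is the kriging variance. Comparison with the nearest neighbor gives $\sigma^2\le\gamma(r)$.

From now on $\gamma$ is the working variogram and $\gamma_0$ the true one. The exponents, spectral density and kriging variance of the true model are $a_0$, $b_0$, $f_0$ and $\sigma_0^2$.

\begin{definition}
The worst-case loss is
\[
\cR=\cR(\gamma,\gamma_0)=\sup\frac{\cE_{\gamma_0}(\mu)}{\sigma_0^2},
\]
where $\mu$ is the kriging contrast of $\gamma$ and the supremum is over all designs of all sizes.
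\end{definition}

Constants implied by $\lesssim$ and $\asymp$ may depend on $d$ and on the two models, but never on the design.

\section{A design-free inequality}\label{sec:ineq}

Recall that a Bernstein function is a non-negative function on $(0,\infty)$ with a completely monotone derivative. Call $F\not\equiv0$ \emph{admissible} if $F(0)=0$ and $F'$ is a Bernstein function. Equivalently,
\begin{equation}\label{eq:F}
F(t)=c_1t+c_2t^2+\int_{(0,\infty)}(e^{-\lambda t}-1+\lambda t)\,\nu(\mathrm d\lambda),
\end{equation}
where $c_1,c_2\ge0$ and $\nu$ is a positive measure with $\int\min(\lambda,\lambda^2)\,\nu(\mathrm d\lambda)<\infty$. The powers $t^p$ with $1\le p\le2$ are admissible.

\begin{theorem}\label{thm:ineq}
Let $\gamma$ be a variogram on an arbitrary set. For any design, let $\mu$ be a kriging contrast of $\gamma$ and $\sigma^2$ the kriging variance. Then, for every admissible $F$,
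\begin{equation}\label{eq:ineq}
\cE_{F\circ\gamma}(\mu)\le\tfrac12F(2\sigma^2).
\end{equation}
For no admissible $F$ can the factor $\frac12$ be reduced.
\end{theorem}

The proof, in Appendix~\ref{app:ineq}, applies the kriging weights to the field $e^{\mathrm i\theta u}$ and compares the result with the conditional expectation. For $\sigma=0$, inequality \eqref{eq:ineq} reduces to the theorem of \citet{Micchelli} that $F(|x|^2)$ is conditionally positive definite of order two.

\begin{example}
Let $\gamma_0$ be any variogram and $1\le p\le2$. Then $\gamma=\gamma_0^{1/p}$ is a variogram \citep{Schoenberg}, and kriging with $\gamma$ has actual error
\[
\cE_{\gamma_0}(\mu)\le2^{p-1}\sigma^{2p}\le2^{p-1}\min_{j\ge1}\gamma_0(s_0,s_j).
\]
Kriging with the square root of the true variogram is therefore never more than twice as bad as the nearest neighbor. No stationarity is needed, and the weights may have either sign.
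\end{example}

\section{Kriging with wrong exponents}\label{sec:main}

Throughout this section both variograms are of the form \eqref{eq:vario}.

\subsection{Classification}
We use a short-range and a long-range condition:
\begin{align}
&a_0=a,\quad\text{or}\quad a<a_0\le2a\ \text{ and }\ a_0<2;\tag{S}\label{S}\\
&b\le b_0\le2b.\tag{L}\label{L}
\end{align}

\begin{theorem}\label{thm:main}
Suppose that $0<b_0<2$.
\begin{enumerate}
\item[(i)] In every dimension, \eqref{S} and \eqref{L} together imply $\cR<\infty$.
\item[(ii)] If $d\ge3$, then $\cR<\infty$ if and only if \eqref{S} and \eqref{L} hold.
\item[(iii)] If $d=2$ and $\cR<\infty$, then \eqref{S} holds or $2a-1\le a_0<a<1$, and \eqref{L} holds or $2b-1\le b_0<b<1$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:suff}, by constructing an admissible $F$ for which $F\circ\gamma$ has a spectral density that dominates $f_0$. Parts (ii) and (iii) are proved in Appendix~\ref{app:nec} with three families of designs. Two observation sites already force the factor two. Two close parallel layers penalize overestimation, because the working model relies on differences across the layers that are in fact too noisy. A nearly collinear design shows that, for $d\ge2$, the smoothness of a differentiable field must be exactly right.

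\begin{example}
Let $0<b_0<2$. For $d\ge2$, the linear variogram $\gamma(h)=h$ has finite loss exactly when $a_0,b_0\in[1,2)$. For $d\ge3$, some fractional model has finite loss if and only if $a_0<2$ and $\max(a_0,b_0)\le2\min(a_0,b_0)$. Outside this region, the second exponent of the \WM{} model improves prediction by an unbounded factor over every fractional model.
\end{example}

\subsection{The line and the plane}
The exceptions in part (iii) cannot simply be dropped.

\begin{proposition}\label{prop:plane}
Let $d=2$, let both models be fractional, and let $0<b<1$. There is $\eps(b)\in(0,b)$ such that $\cR<\infty$ whenever $b-\eps(b)<b_0<b$.
\end{proposition}

The proof is in Appendix~\ref{app:plane}. Together with Theorem~\ref{thm:main}, it shows that among fractional models in dimension $d\ge2$, some overestimation is tolerated if and only if $\beta<3/2$.

For $d\ge2$, Theorem~\ref{thm:main} also shows that no working model has finite loss for all $b_0\in(0,2)$. The line is different.

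\begin{proposition}\label{prop:line}
Let $d=1$. A working model has $\cR<\infty$ for all true models with $a_0=a$ and $0<b_0<2$ if and only if $\beta=1$.
\end{proposition}

The proof is in Appendix~\ref{app:line}. The value $\beta=1$ also gave the best forecasts in the kidney function study of \citet{BBEH}, although those data are noisy and the proposition concerns exact observations.

\subsection{Proper fields and measurement error}
Each of the two conditions can be isolated. Adding a nugget $\varsigma>0$ means replacing $\gamma(s,t)$ by $\gamma(s,t)+\varsigma1_{s\ne t}$, so that the data are noisy and the target is a new measurement.

\begin{proposition}\label{prop:var}
In each case below, the stated condition implies $\cR<\infty$ in every dimension, and is necessary for it when $d\ge3$.
\begin{enumerate}
\item[(i)] Both models are proper Mat\'ern models: condition \eqref{S}.
\item[(ii)] Both models have positive, possibly different nuggets, $a\le a_0$ and $0<b_0<2$: condition \eqref{L}.
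\end{enumerate}
\end{proposition}

The proof is in Appendices~\ref{app:suff} and~\ref{app:nec}. In particular, ordinary kriging with the exponential covariance is within a constant factor of optimal, on all designs, for each true Mat\'ern smoothness in $[1/2,1)$. For these models, the general-design bounds of \citet{TW} for simple kriging give only the rate of the working smoothness $1/2$.

\section{Discussion}\label{sec:disc}

\noindent\textbf{Summary.} When the true variogram grows like a power, the long-range exponent need only be known within a factor of two, provided one errs on the low side and \eqref{S} holds. For $d\ge3$, any overestimate has an unbounded cost on suitable designs. These results concern the exact model on $\R^d$ and not its finite element approximation.

\vspace{5pt}
\noindent\textbf{Open cases.} We have not found the exact range of tolerated overestimation in the plane. For fractional models with $b<1$, we conjecture that it contains every $b_0\in(\max(0,2b-1),b)$. We have also not classified all pairs on the line. Apart from Proposition~\ref{prop:var}(i), true models with $b_0\le0$ are not covered, and these include the logarithmic variogram.

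\vspace{5pt}
\noindent\textbf{Spatial extremes.} The tolerance does not carry over to extremal kriging \citep[Proposition~5.4]{BBEH}. Given an exceedance at one site, the increment of a Brown--Resnick Pareto process at distance $h$ is normal with mean $-\gamma_0(h)/2$ and variance $\gamma_0(h)$. The working conditional mean then has relative mean squared error $1+\{\gamma(h)-\gamma_0(h)\}^2/\{4\gamma_0(h)\}$, which is unbounded whenever $b_0>0$ and $b\neq b_0$.

\appendix

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:ineq}

Let $(u_0,\dots,u_k)$ be centered Gaussian with $\operatorname{Var}(u_i-u_j)=\gamma(s_i,s_j)$ and $u_1=0$. Since $\mu$ is a minimizer, $u_0-\sum_{j\ge1}w_ju_j$ is $N(0,\sigma^2)$ and independent of $(u_1,\dots,u_k)$. The conditional variance of $e^{\mathrm i\theta u_0}$ given the observations is therefore $1-e^{-\theta^2\sigma^2}$, and no function of the observations has a smaller mean squared error. With $\theta^2=2\lambda$ this gives
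\[
\sum_{i,j}\mu_i\mu_je^{-\lambda\gamma(s_i,s_j)}
=\mathbb E\Big|e^{\mathrm i\theta u_0}-\sum_{j\ge1}w_je^{\mathrm i\theta u_j}\Big|^2\ge1-e^{-2\lambda\sigma^2}.
\]
For $F(t)=e^{-\lambda t}-1+\lambda t$ we obtain
\[
\cE_{F\circ\gamma}(\mu)\le\lambda\sigma^2-\tfrac12(1-e^{-2\lambda\sigma^2})=\tfrac12F(2\sigma^2).
\]
Dividing by $\lambda^2/2$ and letting $\lambda\to0$ gives \eqref{eq:ineq} for $F(t)=t^2$. For $F(t)=t$ it is an equality. Both sides are linear in $F$, so \eqref{eq:F} gives the general case.

For sharpness take $\gamma(s,t)=1_{s\ne t}$. Then $w_j=1/k$, $2\sigma^2=1+1/k$ and $\cE_{F\circ\gamma}(\mu)=F(1)\sigma^2$. Both sides of \eqref{eq:ineq} tend to $F(1)/2>0$ as $k\to\infty$.\qed

\section{Variogram and spectral estimates}

\begin{lemma}\label{lem:shape}
The variogram \eqref{eq:vario} is a Bernstein function of $h^2$. In particular, $\gamma(h)$ increases and $\gamma(h)/h^2$ decreases. As $h\to0$, $\gamma(h)$ is asymptotic to a positive multiple of $h^a$, $h^2\log(1/h)$ or $h^2$, according as $a<2$, $a=2$ or $a>2$. As $h\to\infty$, it is asymptotic to a positive multiple of $h^b$ if $b>0$, and is $O(\log h)$ otherwise.
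\end{lemma}

\begin{proof}
The density $f$ is completely monotone in $\lambda=|\omega|^2$. This is clear for $\alpha\ge0$. For $\alpha<0$, it is a multiple of $\lambda^{-\alpha-\beta}\exp\{|\alpha|\log(1+\kappa^2/\lambda)\}$, and $\log(1+\kappa^2/\lambda)$ is completely monotone. Hence $f$ is a mixture of Gaussian functions, and $\gamma$ is a mixture of the functions $1-e^{-th^2}$.

Split \eqref{eq:vario} at $|\omega|=1$. The inner part is $O(h^2)$ and the outer part is bounded. For $h\to0$ with $a<2$, and for $h\to\infty$ with $b>0$, substitute $\omega/h$ for $\omega$ in the remaining part and use dominated convergence. For $a\ge2$, expand the cosine on $|\omega|\le1/h$. For $b\le0$, use $1-\cos y\le\min(2,y^2)$.
\end{proof}

For $\phi\in C_c^\infty(\R^d)$, Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\Big|\sum_j\mu_j\phi(s_j)\Big|^2\le\cE_\gamma(\mu)\|\phi\|_\gamma^2,\qquad
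\|\phi\|_\gamma^2=(2\pi)^{-2d}\int|\hat\phi|^2/f<\infty.
\end{equation}
Let $\psi(h)=h^a$ for $h\le1$ and $\psi(h)=h^b$ for $h\ge1$, and define $\psi_0$ likewise. Then $f(\omega)\asymp|\omega|^{-d}\psi(1/|\omega|)$. The next lemma is the standard argument for local nondeterminism; compare \citet{Pitt}.

\begin{lemma}\label{lem:lnd}
Let $\mu$ be a contrast, and suppose that each site $s_j$, $j\in I$, is at distance at least $h$ from all other sites. Then $\cE_\gamma(\mu)\gtrsim\psi(h)\sum_{j\in I}\mu_j^2$. In particular, $\sigma_0^2\gtrsim\psi_0(r)$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ supported in $\{|x|<1/2\}$ with $\chi(0)=1$, and put $\phi(x)=\sum_{j\in I}\mu_j\chi((x-s_j)/h)$. For a large integer $m$,
\[
1/f(\omega)\lesssim h^{-d}\psi(h)^{-1}(1+h^2|\omega|^2)^m .
\]
The summands of $\phi$ have disjoint supports, so $\int\phi\,(1-h^2\Delta)^m\phi\asymp h^d\sum_{I}\mu_j^2$. Thus $\|\phi\|_\gamma^2\lesssim\psi(h)^{-1}\sum_I\mu_j^2$, and \eqref{eq:CS} gives the claim.
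\end{proof}

Let $\mathcal G$ be the class of functions $G(x)=F(B(|x|^2))$, where $F$ is admissible and $B\not\equiv0$ is a Bernstein function with $B(0+)=0$. It contains $F\circ\gamma$, and it is closed under the rescaling $G_\rho(x)=G(\rho x)/G(\rho)$. Write $g$ for the restriction of the distribution $-\frac12(2\pi)^{-d}\hat G$ to $\R^d\setminus\{0\}$. We call $g$ the density of $G$, although it may change sign. The density of $\gamma$ is $f$.

\begin{lemma}\label{lem:dens}
For $G\in\mathcal G$, the density $g$ is a continuous radial function. Let $\Phi(G)$ be its value on the unit sphere.
\begin{enumerate}
\item[(i)] On $\{G\in\mathcal G:G(1)=1\}$, the functional $\Phi$ is bounded and is continuous along pointwise convergent sequences.
\item[(ii)] $g(\omega)=\rho^dG(\rho)\Phi(G_\rho)$, where $\rho=1/|\omega|$.
\item[(iii)] If $G(h)\lesssim h^\eps+h^{2-\eps}$ for some $\eps\in(0,1)$, then $\cE_G(\mu)=\int|\hat\mu|^2g$ for all contrasts.
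\end{enumerate}
\end{lemma}

\begin{proof}
Every Bernstein function satisfies $|t^jB^{(j)}(t)|\le j!\,B(t)$, because $y^je^{-y}\le j!\,(1-e^{-y})$ for $j\ge1$. Concavity of $F'$ gives $tF'\le2F$, and hence $|t^jF^{(j)}|\le2(j-1)!\,F$. If $G(1)=1$, the chain rule now yields
\[
|\partial^nG(x)|\le C_n|x|^{-|n|}G(x)\le C_n|x|^{-|n|}\max(1,|x|^4),
\]
with $C_n$ depending only on $d$ and the multi-index $n$. Take $\chi\in C_c^\infty$ equal to one near the origin, and any integer $m$ with $2m>d+4$. For $\omega\ne0$,
\begin{equation}\label{eq:split}
\hat G(\omega)=\widehat{\chi G}(\omega)+|\omega|^{-2m}\big[(-\Delta)^m\{(1-\chi)G\}\big]^{\wedge}(\omega).
\end{equation}
The two functions transformed on the right have integrable bounds that do not depend on $G$. By the Arzel\`a--Ascoli theorem, pointwise convergence implies convergence of all derivatives away from the origin. Dominated convergence proves (i), and (ii) follows by scaling.

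Under the assumption in (iii), parts (i) and (ii) give $\int\min(1,|\omega|^2)|g|<\infty$. The function $G(x)-2\int(1-\cos\omega^\top x)g(\omega)\dd\omega$ has a Fourier transform supported at the origin, so it is a polynomial. It is even, is $o(|x|^2)$ at infinity and vanishes at zero. Hence it vanishes identically.
\end{proof}

\section{Sufficiency}\label{app:suff}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The assumptions imply that $b>0$ and that $p=a_0/a$ and $q=b_0/b$ lie in $[1,2]$.

\emph{Step 1: short range.} We find an admissible $F_1(t)\asymp\min(t^p,t)$ such that the density $g_1$ of $F_1\circ\gamma$ satisfies
\begin{equation}\label{eq:g1}
g_1(\omega)\gtrsim|\omega|^{-d-a_0}\quad(|\omega|\ge1),\qquad g_1(\omega)\gtrsim|\omega|^{-d-b}\quad(|\omega|\le1).
\end{equation}
If $p=1$, take $F_1(t)=t$. Otherwise $a<a_0<2$, and we let the exponent of $F_1$ pass slowly from $p$ to $1$. For $0<\delta<1$ put
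\[
H_\delta(t)=\int_0^t(1+\delta y^{-\delta})^{-(p-1)/\delta}\dd y .
\]
The integrand is positive on $(0,\infty)$, tends to zero at the origin, and extends analytically to $\mathbb C\setminus(-\infty,0]$. It maps the upper half-plane into itself, since its argument there lies in $(0,(p-1)\pi)$. Any function with these properties is a Bernstein function \citep[Theorem~6.2]{SSV}. So $H_\delta$ is admissible, and $H_\delta(t)\asymp\min(t^p,t)$ for fixed $\delta$. Moreover,
\[
\eta_\delta(t):=\frac{tH_\delta''(t)}{H_\delta'(t)}=\frac{(p-1)\delta}{\delta+t^\delta}\in(0,p-1),\qquad|t\eta_\delta'(t)|\le\delta.
\]

We claim that $\inf_{\rho>0}\Phi((H_\delta\circ\gamma)_\rho)>0$ for all small $\delta$. If not, there are $\delta_n\to0$ and $\rho_n>0$ such that the functions $G_n=(H_{\delta_n}\circ\gamma)_{\rho_n}$ satisfy $\limsup\Phi(G_n)\le0$. Put $t_n=\gamma(\rho_n)$. Along a subsequence, $\rho_n\to\rho\in[0,\infty]$ and $\eta_{\delta_n}(t_n)\to\eta\in[0,p-1]$, where $\eta=0$ if $\rho>0$. The bound on $\eta_\delta'$ gives $H_{\delta_n}'(t_ny)/H_{\delta_n}'(t_n)\to y^\eta$ for $y>0$, and these ratios are at most $\max(1,y)$. Integration shows that $H_{\delta_n}(t_ny)/H_{\delta_n}(t_n)\to y^{1+\eta}$ locally uniformly. By Lemma~\ref{lem:shape}, $G_n$ converges pointwise to
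\[
|x|^{a(1+\eta)}\quad(\rho=0),\qquad\gamma_\rho\quad(0<\rho<\infty),\qquad|x|^b\quad(\rho=\infty).
\]
Since $a(1+\eta)\le a_0<2$, each limit is a variogram of the form \eqref{eq:vario} and has $\Phi>0$. This contradicts Lemma~\ref{lem:dens}(i) and proves the claim. Take $F_1=H_\delta$ for a small $\delta$. Then \eqref{eq:g1} follows from Lemma~\ref{lem:dens}(ii).

\emph{Step 2: long range.} Suppose that $q>1$, and let
\[
F_2(t)=\int_0^1(e^{-\lambda t}-1+\lambda t)\lambda^{-1-q}\dd\lambda\quad(q<2),\qquad F_2(t)=t^2\quad(q=2).
\]
This function is admissible and entire. It is $O(t^2)$ at zero and is asymptotic to a positive multiple of $t^q$ at infinity. Let $g_2$ be the density of $G=F_2\circ\gamma$. As $\rho\to\infty$ we have $G_\rho\to|x|^{b_0}$. By Lemma~\ref{lem:dens}, there is $\omega_*>0$ such that $g_2\gtrsim f_0$ on $0<|\omega|\le\omega_*$. We show that
\begin{equation}\label{eq:g2}
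|g_2(\omega)|\lesssim|\omega|^{-d-a_0}\qquad(|\omega|\ge\omega_*).
\end{equation}
If $a<a_0$, this follows from Lemma~\ref{lem:dens} and the bound $G(h)\lesssim h^{2a}\lesssim h^{a_0}$ for $h\le1/\omega_*$.

If $a=a_0$, let $\mathcal A$ be the Banach space of functions with finite norm $\|(1+|\omega|)^{d+a}\hat\phi\|_\infty$. It contains $C_c^\infty$. Pointwise multiplication is bounded on $\mathcal A$, because the convolution square of $(1+|\omega|)^{-d-a}$ is $O((1+|\omega|)^{-d-a})$. Splitting \eqref{eq:vario} at $|\omega|=1$ writes $\gamma$ as a smooth function plus an element of $\mathcal A$. So $\tilde\chi\gamma\in\mathcal A$ for $\tilde\chi\in C_c^\infty$. Choose $\tilde\chi=1$ on the support of the cutoff $\chi$ in \eqref{eq:split}. As $F_2$ is entire and vanishes at zero, $\chi G=\chi F_2(\tilde\chi\gamma)\in\mathcal A$. Now \eqref{eq:split} with large $m$ gives \eqref{eq:g2}.

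\emph{Step 3: conclusion.} Put $F=MF_1+F_2$, with $F_2=0$ if $q=1$. For large $M$, the preceding steps show that the density of $F\circ\gamma$ is at least a positive multiple of $f_0$. By Lemma~\ref{lem:dens}(iii) and Theorem~\ref{thm:ineq},
\begin{equation}\label{eq:upper}
\cE_{\gamma_0}(\mu)\lesssim\cE_{F\circ\gamma}(\mu)\le\tfrac12F(2\sigma^2).
\end{equation}
Here $F(t)\asymp t^p$ for $t\le1$ and $F(t)\asymp t^q$ for $t\ge1$. If $r\ge1$ or $a_0<2$, Lemmas~\ref{lem:shape} and~\ref{lem:lnd} give
\[
F(2\sigma^2)\le F(2\gamma(r))\lesssim\psi_0(r)\lesssim\sigma_0^2.
\]
Otherwise $r<1$ and $a=a_0$. Then $\sigma^2\le\gamma(1)$ and $f\lesssim f_0$, so $F(2\sigma^2)\lesssim\sigma^2\lesssim\sigma_0^2$.
\end{proof}

\begin{proof}[Proof of sufficiency in Proposition~\ref{prop:var}]
(i) If $a=a_0$, then $f\asymp f_0$ and the claim is immediate. Otherwise Step~1, restricted to $\rho\le1$, shows that for small $\delta$ the density of $H_\delta\circ\gamma$ is $\gtrsim f_0$ on $|\omega|\ge1$. For lower frequencies, note that $\gamma(\infty)-\gamma$ is integrable, that $0\le H_\delta'\le1$, and that $H_\delta'\to e^{1-p}$ pointwise as $\delta\to0$. Hence
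\[
H_\delta(\gamma(\infty))-H_\delta\circ\gamma\longrightarrow e^{1-p}\{\gamma(\infty)-\gamma\}\quad\text{in }L_1(\R^d).
\]
The density thus converges uniformly to $e^{1-p}f$, and for small $\delta$ it is bounded away from zero on $|\omega|\le1$. As in Step~3, $\cE_{\gamma_0}(\mu)\lesssim H_\delta(2\gamma(r))\lesssim\min(r,1)^{a_0}\lesssim\sigma_0^2$.

(ii) Let $\varsigma$ be the working nugget and put $F(t)=Mt+F_2(t)$. Then
\[
F\circ(\gamma+\varsigma1_{s\ne t})=M\gamma+\tilde F\circ\gamma+F(\varsigma)1_{s\ne t},\qquad\tilde F(t)=F_2(t+\varsigma)-F_2(\varsigma).
\]
If $q>1$, then $\tilde F$ is admissible, entire and asymptotic to a positive multiple of $t^q$. By the low-frequency and algebra arguments of Step~2, the density of $\tilde F\circ\gamma$ is $\gtrsim f_0$ near the origin and $O(|\omega|^{-d-a})$ elsewhere. Since $a\le a_0$, the density of $M\gamma+\tilde F\circ\gamma$ is $\gtrsim f_0$ for large $M$. This also holds if $q=1$. A nugget contributes a positive multiple of $\sum_j\mu_j^2$ to $\cE$. By Theorem~\ref{thm:ineq}, the actual error is therefore $\lesssim F(2\gamma(r)+2\varsigma)\lesssim1+\psi_0(r)$. The optimal error is $\gtrsim1+\psi_0(r)$ by Lemma~\ref{lem:lnd}.
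\end{proof}

\section{Necessity}\label{app:nec}

We prove Theorem~\ref{thm:main}(ii) and (iii). Assume that $\cR<\infty$, and let $e_1,\dots,e_d$ be the coordinate vectors.

\subsection{Two sites and rescaling}\label{app:two}
This subsection applies in every dimension. Take $s_0=-e_1$, $s_1=0$ and $s_2=Le_1$. The error is $\{u(s_0)-u(s_1)\}-w\{u(s_2)-u(s_1)\}$, and its true variance is at most $\cR\gamma_0(1)$. Regression and the triangle inequality give
\begin{equation}\label{eq:two}
w=\frac{\gamma(1)+\gamma(L)-\gamma(L+1)}{2\gamma(L)},\qquad w^2\gamma_0(L)\lesssim1.
\end{equation}
If $b<1$, then $0\le\gamma(L+1)-\gamma(L)\le3\gamma(L)/L\to0$ as $L\to\infty$, by Lemma~\ref{lem:shape}. Hence $\gamma_0(L)\lesssim\gamma(L)^2$ for large $L$. Since $b_0>0$, this excludes $b\le0$.

Let $(c,c_0)$ be either $(b,b_0)$ or $(\min(a,2),\min(a_0,2))$, and write $\cE_c$ for the form of the variogram $|x|^c$. Dilate a fixed design by $\rho$, divide each variogram by its value at $\rho$, and let $\rho\to\infty$ or $\rho\to0$, respectively. The variograms converge to $|x|^c$ and $|x|^{c_0}$. The weights converge if the limiting covariance matrix of the observed increments is nonsingular, which holds if $c<2$ or $k=2$. In those cases the kriging contrast $\mu$ of $|x|^c$ satisfies
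\begin{equation}\label{eq:limit}
\cE_{c_0}(\mu)\le\cR\,\cE_{c_0}(\mu')\quad\text{for all contrasts $\mu'$ on the design with }\mu_0'=1.
\end{equation}

In particular, \eqref{eq:two} holds for these powers. If $c<1$, then $w\sim L^{-c}/2$ as $L\to\infty$. If $c>1$, then $w\sim-cL^{1-c}/2$ as $L\to0$. Since $0<c_0\le2$, in all cases
\begin{equation}\label{eq:range}
2c-2\le c_0\le2c.
\end{equation}
So $c=2$ implies $c_0=2$. Conversely, suppose that $c_0=2$ and take $L=1$. The contrast $\mu'=(1,-2,1)$ has $\cE_2(\mu')=0$, whereas $\cE_2(\mu)=(1+w)^2$ with $w=1-2^{c-1}$. Hence $c=2$. We conclude that $a<2$ if and only if $a_0<2$.

\subsection{Two parallel layers}\label{app:layers}
Let $d\ge2$ and $0<c_0<c<2$. We show that \eqref{eq:limit} forces $d=2$, $c<1$ and $c_0\ge2c-1$.

Let $z_1,\dots,z_N$ be the $N=n^{d-1}$ points of the grid with spacing $1/n$ in $[0,1)^{d-1}\times\{0\}$, where $n\ge2$. Observe at $z_j\pm\eps e_d$, with $0<\eps\le1/n$, and predict at $2e_d$. Put
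\[
D_0=\delta_{2e_d}-\delta_{-2e_d},\qquad D_j=\delta_{z_j+\eps e_d}-\delta_{z_j-\eps e_d}.
\]
Contrasts that are even and odd under the reflection $x_d\mapsto-x_d$ are orthogonal for both $\cE_c$ and $\cE_{c_0}$. The odd part of $\mu$ has the form $\mu^-=\frac12D_0-\sum_{j\ge1}y_jD_j$. Since $\mu$ is $\cE_c$-orthogonal to $D_1,\dots,D_N$, we have $Ay=\xi$, where
\begin{align*}
A_{jl}&=(|z_j-z_l|^2+4\eps^2)^{c/2}-|z_j-z_l|^c,\\
2\xi_j&=\{|z_j|^2+(2+\eps)^2\}^{c/2}-\{|z_j|^2+(2-\eps)^2\}^{c/2}\asymp\eps.
\end{align*}
By concavity, $0\le A_{jl}\le4\eps^2|z_j-z_l|^{c-2}$ for $j\ne l$. The norm of the symmetric matrix $A$ is at most its largest row sum, so
\[
\|A\|\lesssim\eps^c+\eps^2n^{2-c}\sum_{m=1}^nm^{c+d-4}.
\]
If $c+d\ge3$, choose $\eps=N^{-1/(2-c)}$, which is at most $1/n$. Otherwise $d=2$ and $c<1$, and we choose $\eps=1/n$. In both cases $\|A\|\lesssim\eps^c\log n$. Lemma~\ref{lem:lnd} for the variogram $|x|^{c_0}$, with $h=\eps$, gives
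\[
\cE_{c_0}(\mu)\ge\cE_{c_0}(\mu^-)\gtrsim\eps^{c_0}|y|^2\ge\frac{\eps^{c_0}|\xi|^2}{\|A\|^2}\gtrsim\frac{N\eps^{c_0+2-2c}}{(\log n)^2}.
\]
The last numerator is $\eps^{c_0-c}$ in the first case and $\eps^{c_0+1-2c}$ in the second. On the other hand, \eqref{eq:limit} with the nearest neighbor gives $\cE_{c_0}(\mu)\le4\cR$. Letting $n\to\infty$ excludes the first case and forces $c_0\ge2c-1$ in the second.

\subsection{A nearly collinear design}\label{app:thin}
Let $d\ge2$ and $\bar a=\max(a,a_0)>2$. We show that $a=a_0$.

Suppose not. Fix an integer $m>\bar a/2$ and a number $t\in(0,1)$, and put $\eps=h^{(a+a_0)/4}$ for small $h$. Observe at
\[
0,\ he_1,\ \dots,\ (m-1)he_1\qquad\text{and}\qquad s_*=mhe_1+\eps e_2,
\]
and predict at $te_2$. Let $w$ be the working weight of $s_*$. Apply \eqref{eq:CS} to a fixed $\phi$ that equals $x_2$ on the unit ball, and apply Lemma~\ref{lem:lnd} to the site $s_*$. With $C$ independent of $t$ and of small $h$,
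\begin{equation}\label{eq:thin}
(t-w\eps)^2\le C\min\{\sigma^2,\cE_{\gamma_0}(\mu)\},\qquad w^2h^a\le C\sigma^2,\qquad w^2h^{a_0}\le C\cE_{\gamma_0}(\mu).
\end{equation}

Let $u$ follow the smoother of the two models, with density $\bar f$. It is mean-square differentiable, since $\int|\omega|^2\bar f<\infty$. The difference $X=\sum_{j=0}^m(-1)^{m-j}\binom mju(jhe_1)$ has variance
\[
\int|e^{\mathrm ih\omega_1}-1|^{2m}\bar f(\omega)\dd\omega=O(h^{\bar a})=o(\eps^2).
\]
The variable $Y=\eps^{-1}\{X-u(mhe_1)+u(s_*)\}$ is a contrast of the observations, and $Y\to\partial_2u(0)$ in mean square as $h\to0$. The predictor $u(0)+tY$ shows that the kriging variance of the smoother model has upper limit at most $t^2\eta(t)$, where
\[
\eta(t)=\operatorname{Var}\big[t^{-1}\{u(te_2)-u(0)\}-\partial_2u(0)\big]\to0\qquad(t\to0).
\]

If $a<a_0$, the second bound in \eqref{eq:thin} and $\sigma^2\le\gamma(t)$ give $w\eps\to0$. The first then gives $t^2\le C\cR\,t^2\eta(t)$, which fails for small $t$.

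If $a>a_0$, fix $t$ with $C\eta(t)<1/4$. The first bound gives $w\eps\ge t/2$ for small $h$. The third gives $\cE_{\gamma_0}(\mu)\gtrsim t^2h^{(a_0-a)/2}\to\infty$, although $\sigma_0^2\le\gamma_0(t)$. This is again a contradiction.

\subsection{Conclusion}
For $(b,b_0)$, the assertions of Theorem~\ref{thm:main}(ii) and (iii) follow from \eqref{eq:range} and Section~\ref{app:layers}. The same argument applies to $(a,a_0)$ if both are below two. Otherwise both are at least two, and Section~\ref{app:thin} shows that they are equal.

The arguments for $(a,a_0)$ did not use $b_0>0$, so they also prove necessity in Proposition~\ref{prop:var}(i). A nugget adds only constants to the numerator and denominator of $w$ in \eqref{eq:two}, and it disappears in the limit $\rho\to\infty$. The arguments for $(b,b_0)$ therefore prove necessity in Proposition~\ref{prop:var}(ii).\qed

\section{Proof of Proposition~\ref{prop:line}}\label{app:line}

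If $\beta\ne1$, then $b\ne1$, and Section~\ref{app:two} shows that $\cR=\infty$ for some $b_0\in(0,2)$. Let $\beta=1$. Theorem~\ref{thm:main}(i) covers $b_0\ge1$, so assume $b_0<1$. Then $f_0\lesssim f$.

First let $r\le2$. For two models with the same $a$ and with long-range exponents $b'\le b''\le\min(2b',1)$, inequality \eqref{eq:upper} bounds the kriging variance of the second by a multiple of that of the first. Finitely many such steps lead from $b_0$ to $1$. Hence $\cE_{\gamma_0}(\mu)\lesssim\sigma^2\lesssim\sigma_0^2$.

Now let $r\ge2$. We show that kriging is close to linear interpolation. The weights do not depend on $\tau$, so we may take
\[
f(\omega)=f_B(\omega)(1+\omega^2/\kappa^2)^{-\alpha},\qquad f_B(\omega)=(2\pi\omega^2)^{-1},
\]
where $f_B$ is the density of the Brownian variogram $|x|$. Let $l_1,l_2\in[2,\infty]$ be the distances from $s_0$ to the nearest sites on its left and right. Let $\mu^B$ be the contrast of linear interpolation between these sites, or of the nearest neighbor if one distance is infinite. Its Brownian variance is $T=(l_1^{-1}+l_2^{-1})^{-1}$. Since $f-f_B$ is integrable and $|\hat\mu^B|\le2$, we have $\cE_\gamma(\mu^B)\le T+C$.

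We claim that $\sigma^2\ge T-C$. Adding a remote site cannot increase $\sigma^2$, so it suffices to treat finite $l_1,l_2$. Let $\phi_0$ be the tent function on $[s_0-l_1+1,s_0+l_2-1]$ whose peak is at $s_0$ and has height
\[
T'=\{(l_1-1)^{-1}+(l_2-1)^{-1}\}^{-1}\ge T-1.
\]
Then $|\phi_0'|\le1$, $\int(\phi_0')^2=T'$ and $|\hat\phi_0(\omega)|\le2\omega^{-2}$. Let $\phi=\phi_0*\chi$, where $\chi$ is a smooth probability density supported in $[-1,1]$. This function vanishes at all observation sites, $\phi(s_0)\ge T'-1$, and
\[
\|\phi\|_\gamma^2\le T'+\frac2\pi\int\omega^{-2}|\hat\chi(\omega)|^2\,\big|(1+\omega^2/\kappa^2)^\alpha-1\big|\dd\omega\le T'+C.
\]
By \eqref{eq:CS}, $\sigma^2\ge2\phi(s_0)-\|\phi\|_\gamma^2$, which proves the claim.

By orthogonality, $\cE_\gamma(\mu^B-\mu)=\cE_\gamma(\mu^B)-\sigma^2\lesssim1$, and hence $\cE_{\gamma_0}(\mu^B-\mu)\lesssim1$. The farther neighbor, at distance $l$, has weight at most $r/l$ in $\mu^B$. As $\gamma_0(h)/h^2$ decreases, the triangle inequality gives $\cE_{\gamma_0}(\mu^B)\le4\gamma_0(r)$. Thus $\cE_{\gamma_0}(\mu)\lesssim1+\gamma_0(r)\lesssim\sigma_0^2$, by Lemma~\ref{lem:lnd}.\qed

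\section{Proof of Proposition~\ref{prop:plane}}\label{app:plane}

We localize on Whitney squares, as in \citet{Triebel}, and then perturb the Sobolev order by the method of \citet{Shneiberg}. Here $1<\beta<3/2$. The upper limit enters through a theorem of \citet{BM}: for $0<t<3/2$ and real $V\in H^t(\R^2)$,
\begin{equation}\label{eq:BM}
\big\||V|\big\|_{H^t}\le C_t\|V\|_{H^t}.
\end{equation}

\subsection{Localization}
Fix $1<t<3/2$; constants may now depend on $t$. The homogeneous Sobolev space $\dot H^t(\R^2)$ has norm
\[
\|V\|_t^2=\int|\omega|^{2t}|\hat V|^2\asymp[V]_{t,\R^2}^2,\qquad
[V]_{t,E}^2=\iint_{E\times E}\frac{|\nabla V(x)-\nabla V(y)|^2}{|x-y|^{2t}}\dd x\dd y.
\]
Its elements are functions modulo constants with $|V(x)-V(y)|\lesssim|x-y|^{t-1}\|V\|_t$. Let $\cV_t$ be the Hilbert space of such functions that vanish on $S=\{s_1,\dots,s_k\}$.

Take the standard Whitney decomposition of $\R^2\setminus S$ into dyadic squares $Q$ of side $\ell_Q\asymp\operatorname{dist}(Q,S)$. The enlarged squares $Q^*=\frac98Q$ have bounded overlap. Choose real smooth functions $\chi_Q$ supported in $Q^*$, with $|\partial^n\chi_Q|\lesssim\ell_Q^{-|n|}$ and $\sum_Q\chi_Q^2=1$ off $S$.

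For a family of functions $z=(z_Q)$, let $\Lambda$ multiply $\hat z_Q$ by $(\ell_Q^{-2}+|\omega|^2)^{1/2}$. Let $Z_t$ be the Hilbert space with norm
\[
\|z\|_{Z_t}^2=\sum_Qn_Q^2,\qquad n_Q^2=\int(\ell_Q^{-2}+|\omega|^2)^t|\hat z_Q|^2.
\]
Put $JV=(\chi_QV)_Q$ and $Kz=\sum_Q\chi_Qz_Q$, so that $KJV=V$ for $V\in\cV_t$.

\begin{lemma}\label{lem:JK}
The maps $K:Z_t\to\cV_t$ and $J:\cV_t\to Z_t$ are bounded, uniformly in $S$.
\end{lemma}

\begin{proof}
For $K$ it suffices to treat finite sums. We have $\|\chi_Qz_Q\|_t\lesssim n_Q$ and $\|\chi_Qz_Q\|_{L_1}\lesssim\ell_Q^{1+t}n_Q$. Each square touches boundedly many others, so touching pairs contribute $O(\sum n_Q^2)$ to $\|Kz\|_t^2$. If $Q$ and $P$ do not touch, then $\operatorname{dist}(Q^*,P^*)\asymp D_{QP}:=\ell_Q+\ell_P+\operatorname{dist}(Q,P)$. Off the diagonal, the kernel of $(-\Delta)^t$ is a multiple of $|x-y|^{-2-2t}$. Such a pair thus contributes at most a multiple of $n_Qn_P(\ell_Q\ell_P)^{1+t}D_{QP}^{-2-2t}$. Schur's test applies, because
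\[
\sum_P\frac{(\ell_Q\ell_P)^{1+t}}{D_{QP}^{2+2t}}\le\ell_Q^{1+t}\sum_P\frac{\ell_P^2}{D_{QP}^{3+t}}\lesssim\ell_Q^{1+t}\int_{\R^2}\frac{\mathrm dx}{(\ell_Q+|x|)^{3+t}}\lesssim1.
\]

For $J$, rescaling to a unit square shows that the components of $JV$ satisfy
\begin{equation}\label{eq:local}
n_Q^2\lesssim\ell_Q^{2-2t}\sup_{Q^*}|V|^2+[V]_{t,Q^*}^2.
\end{equation}
The second terms sum to $O(\|V\|_t^2)$ by bounded overlap. In bounding the sum of the first terms we may take $V$ real and compactly supported. Indeed, the estimate \eqref{eq:local} on a large square and the H\"older bound show that a smooth cutoff at a large scale increases $\|V\|_t$ by at most a constant factor, and Fatou's lemma then applies.

Put $W=|V|$. By \eqref{eq:BM} and dilation, $\|W\|_t\lesssim\|V\|_t$. Let $s\in S$ be nearest to $Q$. Since $W\ge0$ and $W(s)=0$,
\[
W(x)\le W(x)+W(2s-x)-2W(s),\qquad x\in Q^*.
\]
The right side is unchanged if an affine function is subtracted from $W$, and its three points lie in a fixed dilate $CQ$. Fix $1<t'<t$. The Sobolev and Poincar\'e inequalities give $\sup_{Q^*}W^2\lesssim\ell_Q^{2t'-2}[W]_{t',CQ}^2$. For $x\ne y$, the sum of $\ell_Q^{2t'-2t}$ over all dyadic squares with $x,y\in CQ$ is $O(|x-y|^{2t'-2t})$. Therefore
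\[
\sum_Q\ell_Q^{2-2t}\sup_{Q^*}|V|^2\lesssim\sum_Q\ell_Q^{2t'-2t}[W]_{t',CQ}^2\lesssim\|W\|_t^2\lesssim\|V\|_t^2.\qedhere
\]
\end{proof}

\subsection{Perturbation of the order}
Choose $\theta_0>0$ with $1<\beta-\theta_0$ and $\beta+\theta_0<3/2$. Define the sesquilinear form
\[
\mathcal B(z,z')=\int|\omega|^{2\beta}\,\widehat{Kz}\,\overline{\widehat{Kz'}}\dd\omega+(z-JKz,\,z'-JKz')_{Z_\beta}.
\]
By Lemma~\ref{lem:JK}, it is bounded on $Z_{\beta+\theta}\times Z_{\beta-\theta}$ for each $|\theta|\le\theta_0$. Writing $z=JKz+(z-JKz)$ shows that $\mathcal B(z,z)\gtrsim\|z\|_{Z_\beta}^2$.

Let $z$ have finitely many nonzero components, each with a compactly supported Fourier transform. The function $\zeta\mapsto\mathcal B(\Lambda^{-\zeta}z,\Lambda^{\bar\zeta}z)$ is entire and bounded on vertical strips. It is $O(\|z\|_{Z_\beta}^2)$ on the lines $\operatorname{Re}\zeta=\pm\theta_0$, and hence between them by the three lines theorem. At $\zeta=0$ it is $\gtrsim\|z\|_{Z_\beta}^2$. By Cauchy's estimate, its modulus remains $\gtrsim\|z\|_{Z_\beta}^2$ for $0<\zeta<\theta_1$, where $\theta_1\in(0,\theta_0)$ depends only on $\beta$. Fix $0<\theta<\theta_1$. Substituting $y=\Lambda^{-\theta}z$ and using density, we obtain
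\begin{equation}\label{eq:coer}
|\mathcal B(y,\Lambda^{2\theta}y)|\gtrsim\|y\|_{Z_{\beta+\theta}}^2\qquad\text{for all }y\in Z_{\beta+\theta}.
\end{equation}

Let $b_0=b-2\theta$, and let $\mu$ be the kriging contrast of $|x|^b$. By the kriging equations, $\sum_j\mu_j|x-s_j|^b$ is constant on $S$. Subtract that constant and call the result $U$. Away from the origin, $\hat U$ is a nonzero multiple of $|\omega|^{-2\beta}\hat\mu$. Hence $U\in\cV_{\beta+\theta}$ and $\|U\|_{\beta+\theta}^2\asymp\cE_{b_0}(\mu)$.

Take $y=JU$ and $V=K\Lambda^{2\theta}y\in\cV_{\beta-\theta}$. Then $Ky=U$ and $y-JKy=0$. So $\mathcal B(y,\Lambda^{2\theta}y)$ is a fixed multiple of $\sum_j\mu_j\overline{V(s_j)}=\overline{V(s_0)}$. By \eqref{eq:coer}, the H\"older bound and Lemma~\ref{lem:JK},
\[
\|y\|_{Z_{\beta+\theta}}^2\lesssim|V(s_0)|\lesssim r^{\beta-\theta-1}\|V\|_{\beta-\theta}\lesssim r^{b_0/2}\|y\|_{Z_{\beta+\theta}}.
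\]
It follows that $\cE_{b_0}(\mu)\lesssim\|y\|_{Z_{\beta+\theta}}^2\lesssim r^{b_0}\lesssim\sigma_0^2$. This proves the proposition with $\eps(b)=2\theta_1$.\qed

\end{document}
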